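# Clustering Cost Oracles of Near-Optimal Size: The Limits of One2all

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering cost oracle is a summary of a point set $X$. Given a query set $Q$ of $k$ centroids, it estimates $V(Q)=\sum_{x\in X}\min_{q\in Q}\|x-q\|^p$ within a factor $1\pm\epsilon$, with good probability for each fixed query. The one2all construction of Cohen, Chechik and Kaplan provides an oracle consisting of $O(k\epsilon^{-2})$ sampled points. After dimension reduction it occupies $\tilde O(k\epsilon^{-4})$ words.

We determine, up to polylogarithmic factors, how small an oracle for high-dimensional Euclidean data can be. For $k$-means, $k$-median and every $0<p\le2$, the answer is $k+\epsilon^{-2}$ words. This is less than is needed to estimate distances to $k$ individual points. For $p>2$ the answer is $k+k^{1-2/p}\epsilon^{-2}$. We also determine the data-dependent tradeoff behind one2all, in which a reference set $M$ is given and queries have cost at least $V(M)/\alpha$. For $p\le2$, its $\alpha|M|\epsilon^{-2}$ points can be replaced by $\epsilon^{-2}+\min\{k,\,|M|+\alpha\epsilon^{-2}\}$ words, and by no fewer, again up to polylogarithmic factors. The lower bounds hold for arbitrary data structures.

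## 1 Introduction

A set $Q$ of centroids clusters a data set $X\subset\mathbb R^d$ by sending each point to its nearest centroid. The cost of this clustering is

$$V(Q)=\sum_{x\in X}\operatorname{dist}(x,Q)^p,\qquad \operatorname{dist}(x,Q)=\min_{q\in Q}\|x-q\|.$$

The case $p=1$ is $k$-median and $p=2$ is $k$-means. When $X$ is large and many candidate sets must be evaluated, one replaces $X$ by a *cost oracle*, a small structure that estimates $V(Q)$ within $1\pm\epsilon$ whenever $|Q|\le k$.

The best-studied oracles are coresets, weighted subsets that are accurate for all queries at once [HM04, FL11, HHLX26]. This "ForAll" guarantee is expensive in any representation. Zhu, Tian, Huang and Huang showed that for $k\ge2$ it requires $\Omega(kd\epsilon^{-2})$ bits when the dimension and the data set are large [ZTHH24].

Cohen, Chechik and Kaplan [CCK17] argued that cost queries usually need only a "ForEach" guarantee, under which each fixed query is answered well with good probability. Their *one2all* construction starts from any set $M$ and any $\alpha\ge1$. It samples $O(\alpha|M|\epsilon^{-2})$ points and serves every query with $V(Q)\ge V(M)/\alpha$. A good clustering $M$ thus gives an oracle of $O(k\epsilon^{-2})$ points, and favorable data allow a smaller one. Under a ForEach guarantee the sample can also be projected at random to $\tilde O(\epsilon^{-2})$ dimensions [JL84]. The result takes $\tilde O(k\epsilon^{-4})$ words, which is the best dimension-free bound we know from earlier work.

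Improving the sample size cannot take this approach below $k\epsilon^{-2}$. If $X$ consists of $k\ge2$ distinct points, the query $X\setminus\{x\}$ forces $x$ to be sampled with good probability, so the sample has $\Omega(k)$ points. Supporting distance estimates takes $\Omega(\epsilon^{-2})$ bits per point [MWY13, IW18]. We show that an oracle can nevertheless be much smaller, and we identify the true limit.

### Contribution Overview

For $p\le2$ we construct an oracle of $\tilde O(k+\epsilon^{-2})$ words. Up to logarithmic factors, this is the space needed to estimate distances to $k$ points within a *constant* factor, plus the space needed to estimate distances to *one* point within $1\pm\epsilon$. For $p>2$ the second term becomes $k^{1-2/p}\epsilon^{-2}$. We prove matching lower bounds in dimension $d\ge\epsilon^{-2}$, including the factor for the word length. For $k$-means, an oracle can also be built in one pass.

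We then settle the tradeoff between $|M|$ and $\alpha$, for all $k$ and $p$. One2all favors the set $M$ with the smallest product $\alpha|M|$. For $p\le2$, the quantity that governs space is instead the sum $|M|+\alpha\epsilon^{-2}$.

Our oracle draws a one2all sample but stores none of its points. It concatenates them into one long vector and keeps a short linear sketch of that vector. It also keeps coarse sketches of $k$ reference points. Given a query, the coarse sketches supply a plausible centroid, or *hint*, for every sampled point. The hints are subtracted inside the linear sketch, which leaves a sketch of a residual whose cost is $O(V(Q))$.

The hints may overestimate the cost by a constant factor, and the sketch is too short to find the true nearest centroid of every point. Our main technical result, the Refinement Theorem, shows that the *sum* of the true costs can still be recovered within $1\pm\epsilon$.

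Several ingredients are borrowed. Decoding against a guess that the encoder does not know is the principle of coding with side information [WZ76]. We add up estimates with the recursive sketch of Braverman and Ostrovsky [BO13], which follows [IW05]. Trading the accuracy of a term against its sampling rate underlies precision sampling [AKO11] and multilevel Monte Carlo [Gil08]. Sketches for sums of block norms appear in [JW09, AKO11]. Here each term is a minimum over candidates that arrive after the sketch is made. Our lower bounds combine new instances with the one-way gap-Hamming argument [IW03] and augmented indexing over scales [KNW10]. The exponent $1-2/p$ is familiar from frequency moments [BJKS04].

Among related problems, Charikar and Waingarten [CW22] sketch the *optimal* clustering cost, which is a single number. For the Chamfer distance, Bakshi et al. [BIJSW23] refine crude nearest neighbors using access to both point sets, and Feng and Woodruff [FW26] prove a linear space lower bound for constant-factor approximation in streams.

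Section 2 fixes the model and reviews the sampling and sketching tools. Section 3 states the results. Section 4 proves the Refinement Theorem, Section 5 builds the oracles, and Section 6 proves the lower bounds.

## 2 Samples and sketches for clustering

### 2.1 Oracles

Fix $p>0$ and put $\theta=\min\{1,2/p\}$. All implicit constants depend only on $p$. The data set $X$ is a multiset of at most $n$ points of the grid $\mathcal M=\{-\Delta,\dots,\Delta\}^d$. A *query* is a set $Q\subset\mathcal M$ with $1\le|Q|\le k$.

We assume $0<\epsilon\le1/2$ and write $\lambda=\log_2(2k/\epsilon)$. A tilde hides powers of $\lambda$. A *word* has $\lceil\log_2(2ndk\Delta/\epsilon)\rceil$ bits.

A *cost oracle* is a randomized encoding of $X$ as a string of fixed length, together with a query algorithm that sees only the string, the parameters and $Q$. For every $X$ and $Q$, the answer must lie in $(1\pm\epsilon)V(Q)$ with probability at least $2/3$. The median of $O(\log(1/\delta))$ independent oracles fails with probability at most $\delta$.

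In a *$(\kappa,\alpha)$-oracle*, where $\kappa\ge1$ is an integer and $\alpha\ge1$, the encoder also receives a set $M\subset\mathcal M$ with $|M|\le\kappa$. The guarantee is required only when $V(Q)\ge V(M)/\alpha$. We write $h=\kappa+\alpha$.

Our upper bounds include the stored random seeds. Our lower bounds allow free shared randomness.

### 2.2 One2all samples

We use a variant of one2all with overhead $O(\kappa+\alpha)$. This additive form is known from the sensitivity literature [LS10; BLK17, Lemma 2.2]. We give a proof because we need rounded weights and a bound on every term.

**Lemma 2.1 (one2all sample).** *Let $p\ge1$ and $|M|\le\kappa$, and let $r\ge1$ be an integer. One can draw a list $(x_i,b_i)_{i\le N}$, with $N=O(hr)$, $x_i\in X$ and each $b_i\in[1,n]$ a power of two, such that*

$$V_S(Q):=\sum_{i\le N}b_i^p\operatorname{dist}(x_i,Q)^p$$

*has mean $rV(Q)$ for every $Q$. If $V(Q)\ge V(M)/\alpha$, then every term is at most $3^{p-1}V(Q)$ and the variance is at most $3^{p-1}rV(Q)^2$.*

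**Proof.** Let $X_m$ be the cluster of $m\in M$ and let $V_m$ be its cost. For $x\in X_m$ put

$$\pi_x=\min\left\{1,\ \frac1{|X_m|}+\frac{\alpha}{V(M)}\Big(\|x-m\|^p+\frac{V_m}{|X_m|}\Big)\right\},$$

omitting the second summand if $V(M)=0$. Then $\pi_x\ge1/n$ and $\sum_x\pi_x\le2h$.

For $y\in X_m$ we have $\operatorname{dist}(x,Q)\le\|x-m\|+\|m-y\|+\operatorname{dist}(y,Q)$. Taking $p$th powers and averaging over $y$ gives

$$\operatorname{dist}(x,Q)^p\le3^{p-1}\Big(\|x-m\|^p+\frac{V_m+V(Q)}{|X_m|}\Big).$$

Also $\operatorname{dist}(x,Q)^p\le V(Q)$. Hence $\operatorname{dist}(x,Q)^p\le3^{p-1}\pi_xV(Q)$ whenever $V(Q)\ge V(M)/\alpha$.

Let $b_x$ be the largest power of two with $b_x^p\le1/\pi_x$, and let $H=\lceil2^{p+1}h\rceil$, so that $\sum_xb_x^{-p}\le H$. Make $Hr$ independent trials. Each appends $(x,b_x)$ with probability $b_x^{-p}/H$, and appends nothing with the remaining probability. A trial contributes $V(Q)/H$ in expectation. When $V(Q)\ge V(M)/\alpha$ it contributes at most $3^{p-1}V(Q)$, and its variance is at most the product of these two quantities. ∎

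### 2.3 Sign sketches

A *sign matrix* with $s$ rows has 4-wise independent entries, each uniform in $\{\pm1/\sqrt s\}$. Its seed has length logarithmic in the number of entries.

**Lemma 2.2 ([AMS99, AGMS02]).** *For a sign matrix $\Phi$ with $s$ rows and fixed vectors $y,v$, the variable $\langle\Phi y,\Phi v\rangle$ has mean $\langle y,v\rangle$ and variance at most $2\|y\|^2\|v\|^2/s$.*

Take $s=32$ and double the median of $O(\log(1/\delta))$ independent copies of $\|\Phi y\|^2$. The result lies in $[\|y\|^2,3\|y\|^2]$ with probability at least $1-\delta$. We call the underlying linear map a *coarse sketch*.

## 3 The size of a cost oracle

In the following statements, $\epsilon_0>0$ and $C_0$ are constants that depend only on $p$.

**Theorem 3.1 (oracle size).** *There is a cost oracle of*

$$O\big(k\lambda+k^{1-\theta}\epsilon^{-2}\lambda^4\big)\ \text{words}.$$

*If $\epsilon\le\epsilon_0$, $n\ge k$, $d\ge\epsilon^{-2}$ and $\Delta\ge(k/\epsilon)^{C_0}$, then every cost oracle has*

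$$\Omega\big((k+k^{1-\theta}\epsilon^{-2})\,\lambda^{-1}\log\Delta\big)\ \text{bits}.$$

When also $\Delta\ge nd$, a word has $O(\log\Delta)$ bits and the two bounds agree within a factor $O(\lambda^5)$.

**Theorem 3.2 (one2all tradeoff).** *Let*

$$\Gamma=\min\big\{k,\ \kappa+\alpha^\theta h^{1-\theta}\epsilon^{-2}\big\}+\min\{k,h\}^{1-\theta}\epsilon^{-2}.$$

*There is a $(\kappa,\alpha)$-oracle of $O(\Gamma\lambda^4)$ words. If $\epsilon\le\epsilon_0$, $n\ge k$, $d\ge k+\epsilon^{-2}$ and $\Delta\ge3/\epsilon$, then every $(\kappa,\alpha)$-oracle has $\Omega(\Gamma)$ bits.*

For $p\le2$ this reads $\Gamma=\min\{k,\kappa+\alpha\epsilon^{-2}\}+\epsilon^{-2}$.

The saving over point-by-point storage remains even when there are too few points to sample.

**Corollary 3.3 (Chamfer distance).** *Alice holds $X\subset\mathcal M$ and Bob holds $Q\subset\mathcal M$, each of at most $k$ points. Suppose $\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$ and $\Delta\ge\max\{kd,(k/\epsilon)^{C_0}\}$. The shortest message from Alice that lets Bob estimate $\sum_{x\in X}\operatorname{dist}(x,Q)$ within $1\pm\epsilon$, with probability $2/3$, has $\tilde\Theta((k+\epsilon^{-2})\log\Delta)$ bits.*

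**Proof.** Apply Theorem 3.1 with $p=1$ and $n=k$. ∎

The upper bounds rest on the following statement about linear sketches.

**Theorem 3.4 (refinement).** *Let $p\ge2$, let $N,k,s\ge1$ be integers, and put $L=\lceil\log_2(100N)\rceil$. There is a random linear map $\mathcal S$ on $(\mathbb R^d)^N$ with*

$$O\big(sL\log(2s)\log(2Nks)\big)$$

*output coordinates and the following property. Fix vectors $z_1,\dots,z_N$, sets $Q_i\subset\mathbb R^d$ of at most $k$ points, and hints $g_i\in Q_i$. Write*

$$D_i=\operatorname{dist}(z_i,Q_i),\qquad T=\sum_i\|z_i-g_i\|^2,\qquad U=\sum_iD_i^{2p-2}.$$

*From $\mathcal S(z_1,\dots,z_N)$, the sets and the hints, one can compute $\hat F$ such that, with probability at least $0.9$,*

$$\Big|\hat F-\sum_iD_i^p\Big|=O\Big(\sqrt{LTU/s}\Big).$$

*The map has integer coefficients of magnitude $O(s)$. It is described by $O(L\log(2s)\log(2Nks))$ seeds of $O(\log(2Nds))$ bits each.*

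For $p=2$, the quantity $U$ is the sum being estimated. Hints whose total cost is within a constant factor of it therefore yield relative error $\epsilon$ with $s=O(L\epsilon^{-2})$.

## 4 Proof of the Refinement Theorem

We may assume that $s$ is a power of four. We first estimate the norm of one block, then all the distances $D_i$, and finally the sum. Each stored coordinate below is a signed sum times a known normalizing factor. Omitting that factor gives the integer coefficients in the statement.

Fix $t\le s$. Take independent sign matrices $G$ of size $t\times d$ and $\Phi,\Psi$ of size $s\times Nt$. For $e=(e_1,\dots,e_N)\in(\mathbb R^d)^N$, put $Y=(Ge_1,\dots,Ge_N)$. The *$t$-sketch* of $e$ is the pair $(\Phi Y,\Psi Y)$, which has $2s$ coordinates. Let $P_i$ be the orthogonal projection onto the $i$th block of $\mathbb R^{Nt}$.

**Lemma 4.1.** *The estimate $Z=\langle P_i\Phi^{\mathsf T}\Phi Y,\ P_i\Psi^{\mathsf T}\Psi Y\rangle$ satisfies, with probability at least $3/4$,*

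$$\big|Z-\|e_i\|^2\big|\le\frac{5\|e_i\|^2}{\sqrt t}+\frac{10\sqrt t\,\|e\|^2}{s}.$$

**Proof.** Condition on $G$. The vectors $\zeta=\Phi^{\mathsf T}\Phi Y-Y$ and $\zeta'=\Psi^{\mathsf T}\Psi Y-Y$ are independent and have mean zero. Put $\gamma=2\|Y\|^2/s$. By Lemma 2.2, $\mathsf E\langle\zeta,v\rangle^2\le\gamma\|v\|^2$ for every fixed $v$, and likewise for $\zeta'$. In particular $\mathsf E\|P_i\zeta'\|^2\le t\gamma$. Now

$$Z-\|P_iY\|^2=\langle\zeta,P_iY\rangle+\langle\zeta',P_iY\rangle+\langle\zeta,P_i\zeta'\rangle .$$

The three terms have mean zero and are uncorrelated. Hence $\mathsf E[Z\mid G]=\|Ge_i\|^2$, and

$$\operatorname{Var}(Z\mid G)\le2\gamma\|Ge_i\|^2+t\gamma^2\le\frac{\|Ge_i\|^4}{t}+\frac{8t\|Y\|^4}{s^2}.$$

Lemma 2.2 also gives $\operatorname{Var}\|Ge_j\|^2\le2\|e_j\|^4/t$, so $\mathsf E\|Ge_j\|^4\le3\|e_j\|^4$. By Minkowski's inequality, $\mathsf E\|Y\|^4\le3\|e\|^4$. Thus $Z$ has mean $\|e_i\|^2$ and variance at most $5\|e_i\|^4/t+24t\|e\|^4/s^2$. Chebyshev's inequality finishes the proof. ∎

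The best $t$ depends on the unknown norm of the block. We therefore keep all scales of $t$ and use the largest of the resulting lower estimates. Estimating from below makes the error vanish when $D_i=0$. This matters because $N$ may be much larger than $s$.

**Lemma 4.2.** *There is a linear sketch of $(z_1,\dots,z_N)$ with $O(s\log(2s)\log(2Nks/\delta))$ coordinates for which the following holds with probability at least $1-\delta$. Given the sets, the hints and any $\tau\ge\sqrt{T/s}$, one can compute numbers $\hat f_i$ with*

$$|\hat f_i-D_i^p|\le35p\,\tau D_i^{p-1}\qquad\text{for all }i.$$

**Proof.** For each $t\in\{1,4,16,\dots,s\}$, keep $O(\log(2Nks/\delta))$ independent $t$-sketches.

For $q\in Q_i$, let $e^{i,q}$ have $i$th block $z_i-q$, and $j$th block $z_j-g_j$ for $j\ne i$. Its sketches can be computed by linearity. Writing $D=\|z_i-q\|$, we have $\|e^{i,q}\|^2\le T+D^2$.

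Let $Z_t(i,q)$ be the median of the estimates of Lemma 4.1 for block $i$ of $e^{i,q}$. We use $t\le s$ and a union bound. With probability at least $1-\delta$, for all $i$, $q$ and $t$,

$$|Z_t(i,q)-D^2|\le\frac{15D^2}{\sqrt t}+\frac{10\sqrt t\,T}{s}\le\frac{15D^2}{\sqrt t}+10\sqrt t\,\tau^2 .$$

Assume this event, and define

$$\underline Z_t(i,q)=\frac{Z_t(i,q)-10\sqrt t\,\tau^2}{1+15/\sqrt t},\qquad E_i=\max\Big\{0,\ \min_{q\in Q_i}\max_t\underline Z_t(i,q)\Big\}.$$

Then

$$\Big(1-\frac{30}{\sqrt t}\Big)D^2-20\sqrt t\,\tau^2\ \le\ \underline Z_t(i,q)\ \le\ D^2. \tag{1}$$

The right inequality gives $0\le E_i\le D_i^2$. We claim that

$$E_i\ge D_i^2-70\tau D_i. \tag{2}$$

This is immediate if $D_i\le70\tau$. Otherwise $70<D_i/\tau\le\sqrt s$, because $D_i^2\le\|z_i-g_i\|^2\le T\le s\tau^2$. So one of our values of $t$ satisfies $D_i/\tau\le\sqrt t<2D_i/\tau$. For this $t$ the coefficient $1-30/\sqrt t$ is positive. Every $q\in Q_i$ has $D\ge D_i$, so (1) gives

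$$\underline Z_t(i,q)\ge D_i^2-30\tau D_i-40\tau D_i .$$

This proves (2).

Set $\hat f_i=E_i^{p/2}$. Since $p\ge2$, convexity gives

$$0\le D_i^p-\hat f_i\le\tfrac p2D_i^{p-2}(D_i^2-E_i)\le35p\,\tau D_i^{p-1}.\qquad∎$$

These errors all have the same sign, so we cannot simply add the estimates. We instead use the recursive sum of [BO13], which multiplies each error by a fresh random sign.

**The sketch.** For $\ell=0,\dots,L-1$, choose pairwise independent uniform signs $(\chi_{i,\ell})_{i\le N}$, independently for different $\ell$. Put

$$I_0=\{1,\dots,N\},\qquad I_{\ell+1}=\{i\in I_\ell:\chi_{i,\ell}=-1\}.$$

For each $\ell<L$, keep an independent sketch from Lemma 4.2 of the blocks in $I_\ell$, with $\delta=1/(100L)$. Also keep an independent coarse sketch of $(z_1,\dots,z_N)$ with failure probability $0.01$. The total size and seed length are as claimed.

**The estimate.** Subtract the hints inside the coarse sketch to obtain an estimate $\hat T$ of $T$. Run Lemma 4.2 at level $\ell$ with $\tau_\ell^2=100\cdot2^{-\ell}\hat T/s$, obtaining $\hat f_{i,\ell}$ for $i\in I_\ell$. Return

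$$\hat F=\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\chi_{i,\ell}\,\hat f_{i,\ell}.$$

**The error.** Fix an outcome of the coarse sketch with $T\le\hat T\le3T$. Such outcomes have total probability at least $0.99$.

Let $T_\ell=\sum_{i\in I_\ell}\|z_i-g_i\|^2$. The sequence $2^\ell T_\ell$ is a nonnegative martingale with mean $T$. By the maximal inequality, with probability at least $0.99$ we have $T_\ell\le100\cdot2^{-\ell}T\le s\tau_\ell^2$ for all $\ell$.

Write $\xi_{i,\ell}=\hat f_{i,\ell}-D_i^p$. Let $\mathcal G_\ell$ be the event that $|\xi_{i,\ell}|\le35p\,\tau_\ell D_i^{p-1}$ for all $i\in I_\ell$. By the preceding paragraph and Lemma 4.2, all the events $\mathcal G_\ell$ hold with probability at least $0.98$. Also, $I_L$ is empty with probability at least $1-N2^{-L}\ge0.99$.

For any numbers $f_i$,

$$\sum_{i\in I_\ell}\chi_{i,\ell}f_i=\sum_{i\in I_\ell}f_i-2\sum_{i\in I_{\ell+1}}f_i .$$

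Multiply by $2^\ell$ and sum over $\ell$, with $f_i=D_i^p$. The right side telescopes, so on the above events

$$\hat F-\sum_iD_i^p=\sum_{\ell<L}W_\ell,\qquad W_\ell:=\mathbf 1[\mathcal G_\ell]\;2^\ell\sum_{i\in I_\ell}\chi_{i,\ell}\,\xi_{i,\ell}.$$

The set $I_\ell$, the errors $\xi_{i,\ell}$ and the event $\mathcal G_\ell$ are determined by the sketch matrices and the signs of levels below $\ell$. Given these, the signs of level $\ell$ are still uniform and pairwise independent. Hence the $W_\ell$ have mean zero and are uncorrelated, and

$$\mathsf EW_\ell^2\le4^\ell(35p\,\tau_\ell)^2\;\mathsf E\sum_{i\in I_\ell}D_i^{2p-2}=2^\ell(35p\,\tau_\ell)^2U=O(TU/s).$$

By Chebyshev's inequality, $|\sum_\ell W_\ell|=O(\sqrt{LTU/s})$ with probability at least $0.99$. The failure probabilities sum to at most $0.05$. ∎

## 5 Clustering cost oracle

We begin with $p\ge2$, so that $\theta=2/p$. Algorithm 1 uses a set $M$ for sampling and a set $A$ of *anchors* for producing hints. The two sets may coincide.

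> **Algorithm 1: Sketched cost oracle**
>
> **Preprocessing.** The input is $X$, sets $M,A\subset\mathcal M$ with $|M|\le\kappa$, and numbers $\alpha,\beta\ge1$. Different steps use independent randomness.
>
> 1. Draw the sample $(x_i,b_i)_{i\le N}$ of Lemma 2.1 with $r=\lceil400\cdot3^{p-1}\epsilon^{-2}\rceil$.
> 2. Number the anchors, and let $a_i$ be the anchor nearest to $x_i$. Sort the sample by the pair (number of $a_i$, $b_i$). Store how often each pair occurs.
> 3. Store a coarse sketch of every anchor, using one map with $\delta=1/(100k|A|)$.
> 4. Store $\mathcal S(b_1x_1,\dots,b_Nx_N)$, with $s=\lceil C\beta^\theta h^{1-\theta}\epsilon^{-2}\lambda\rceil$ for a large constant $C$. Discard the sample.
>
> **Query $Q$.** If $N=0$, return $0$. Otherwise:
>
> 1. For each anchor $a$, let $g(a)$ be the point $q\in Q$ with the smallest coarse estimate of $\|a-q\|^2$.
> 2. Recover $b_i$ and the number of $a_i$ from the counts. Put $Q_i=b_iQ$ and $g_i=b_i\,g(a_i)$.
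> 3. Compute $\hat F$ by Theorem 3.4 and return $\hat F/r$.

**Theorem 5.1.** *Let $p\ge2$, and suppose that $h$, $|A|$ and $\beta$ are $O(k)$. Algorithm 1 stores*

$$O\big(|A|\lambda+\beta^\theta h^{1-\theta}\epsilon^{-2}\lambda^4\big)$$

*words. For each query with $V(Q)\ge\max\{V(M)/\alpha,\ V(A)/\beta\}$, its answer lies in $(1\pm\epsilon)V(Q)$ with probability at least $2/3$.*

**Proof.** Both $N$ and $s$ are at most polynomial in $k/\epsilon$. Step 2 stores at most $|A|(1+\log_2n)$ counters of $O(\lambda)$ bits. Step 3 stores $O(|A|\lambda)$ integers and Step 4 stores $O(s\lambda^3)$ integers. Each of these integers, and each seed, fits in $O(1)$ words. This proves the size bound.

Write $V=V(Q)$. By Chebyshev's inequality, Markov's inequality and a union bound, respectively, each of the following has probability at least $0.99$:

- $|V_S(Q)-rV|\le\epsilon rV/2$;
- $V_S(A)\le100r\beta V$;
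- $\|a-g(a)\|\le\sqrt3\operatorname{dist}(a,Q)$ for every anchor $a$.

Fix a sample and a coarse sketch with these properties. For every point $x$ and anchor $a$,

$$\|x-g(a)\|\le\|x-a\|+2\operatorname{dist}(a,Q)\le3\|x-a\|+2\operatorname{dist}(x,Q). \tag{3}$$

Apply Theorem 3.4 to $z_i=b_ix_i$, for which $\sum_iD_i^p=V_S(Q)$. By (3),

$$\sum_i\|z_i-g_i\|^p=O\big(V_S(A)+V_S(Q)\big)=O(r\beta V).$$

Hölder's inequality and $N=O(hr)$ now give

$$T\le N^{1-\theta}\Big(\sum_i\|z_i-g_i\|^p\Big)^{\theta}=O\big(r\,h^{1-\theta}\beta^\theta V^\theta\big).$$

By Lemma 2.1, every term satisfies $D_i^p=O(V)$. Therefore

$$U=\sum_iD_i^p\,(D_i^p)^{1-\theta}=O\big(rV^{2-\theta}\big).$$

With probability at least $0.9$, we obtain

$$|\hat F-V_S(Q)|=O\Big(rV\sqrt{\lambda\beta^\theta h^{1-\theta}/s}\Big),$$

which is at most $\epsilon rV/2$ when $C$ is large. The total failure probability is at most $0.13$. ∎

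**Upper bounds in Theorems 3.1 and 3.2, for $p\ge2$.** Let $M^*$ be a query of minimum cost. For Theorem 3.1, take $M=A=M^*$, $\kappa=k$ and $\alpha=\beta=1$.

For Theorem 3.2, first suppose $h>k$. Then $\Gamma=k+k^{1-\theta}\epsilon^{-2}$, and the preceding oracle suffices. If $h\le k$, sample using the given set $M$, and take either $(A,\beta)=(M,\alpha)$ or $(A,\beta)=(M^*,1)$. The better choice uses

$$O\Big(\lambda^4\min\big\{\kappa+\alpha^\theta h^{1-\theta}\epsilon^{-2},\ \ k+h^{1-\theta}\epsilon^{-2}\big\}\Big)=O(\Gamma\lambda^4)$$

words. ∎

Any set of $O(k)$ grid points with cost $O(V(M^*))$ can replace $M^*$. Given such a set, preprocessing and queries take polynomial time.

### 5.1 Powers below two

Let $0<p<2$. By Schoenberg's theorem [Sch38], $\mathbb R^d$ with the metric $\|x-y\|^{p/2}$ embeds isometrically in Hilbert space. Apply the Johnson–Lindenstrauss lemma [JL84] to the image of the whole grid $\mathcal M$. This preserves distances within $1\pm\epsilon/20$ in dimension $d'=O(\epsilon^{-2}d\log(2\Delta))$.

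Distinct images are at distance at least $1/2$. Translate one of them to the origin, multiply by $40\sqrt{d'}/\epsilon$, and round to integers. Rounding changes each distance by at most another factor $1\pm\epsilon/20$. We obtain a map $\phi$ and a known number $\rho>0$ with

$$\|\phi(x)-\phi(y)\|^2\in(1\pm\epsilon/3)\,\rho\,\|x-y\|^p\qquad\text{for all }x,y\in\mathcal M .$$

The range of $\phi$ lies in a grid whose dimension and side are polynomial in $d\Delta/\epsilon$. The word length therefore grows by only a constant factor. The map depends only on the parameters, so it is fixed in advance and is not stored.

Now apply the oracle for squared distances to $\phi(X)$ and $\phi(Q)$, with accuracy $\epsilon/3$, and divide its answer by $\rho$. For Theorem 3.2, use $\phi(M)$ and replace $\alpha$ by $2\alpha$. Since $\theta=1$ for every $p\le2$, this completes both upper bounds. We make no running-time claim for this reduction. ∎

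### 5.2 One-pass oracle

For $p=2$, Theorem 3.4 can be applied to the whole data set without sampling. It remains to choose the anchors online.

**Theorem 5.2.** *For $p=2$, a cost oracle can be built in one pass over $X$. Apart from the point being read, it uses $(k+\epsilon^{-2})\operatorname{polylog}(2ndk\Delta/\epsilon)$ bits.*

**Proof.** Assume $n\ge2$. We use the online algorithm of Liberty, Sriharsha and Sviridenko [LSS14, Theorems 3 and 4]. It keeps some input vectors as centers and assigns each vector irrevocably to a center on arrival. The expected number of centers is $O(k\log n\log(\gamma n))$, where $\gamma$ is the aspect ratio of the input. The expected sum of squared assignment distances is $O(\log n)$ times the optimal $k$-means cost.

Let $\Pi$ be a sign matrix with $O(\log(nk))$ rows and $O(\log(nk))$-wise independent entries. With probability at least $0.99$, it preserves all squared distances in $X\cup Q$ within $1\pm1/2$ [CW09]. Run the online algorithm on the vectors $\Pi x$. Up to normalization these are integer vectors, so $\gamma$ is at most polynomial in $ndk\Delta$. Abort if the number of centers exceeds 100 times the bound on its expectation.

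The anchors are the data points whose images become centers. We store only their images and the number of points assigned to each. Use Theorem 3.4 with $N=n^2$ blocks. The $j$th point assigned to the $i$th anchor goes into block $(i,j)$, and by linearity it can be added to the sketch on arrival. Unused blocks are zero, with candidate set $\{0\}$.

At query time, each used block has candidate set $Q$. Its hint is the point $g(a)\in Q$ whose image is nearest to that of its anchor $a$. Then (3) holds. The optimal cost of $\Pi X$ is at most $\frac32V(Q)$, so Markov's inequality gives $T=O(V(Q)\log n)$ with probability at least $0.99$. Since $U=V(Q)$, it suffices to take $s=O(\epsilon^{-2}\log^2n)$. The total failure probability is at most $0.13$. ∎

## 6 Lower bounds

We encode sign vectors in the data so that a cost query reveals the sign of an inner product. The following form of the standard one-way argument converts this into a bound on space.

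**Lemma 6.1.** *Let $\sigma$ be a fixed-length message computed from $u^1,\dots,u^J\in\{\pm1\}^t$ and shared randomness. A decoder receives $\sigma$, an index $j$, the vectors $u^1,\dots,u^{j-1}$, and $v\in\{\pm1\}^t$. Suppose that it returns the sign of $\langle u^j,v\rangle$ with probability at least $2/3$ whenever $|\langle u^j,v\rangle|\ge\sqrt t/10$. Then $\sigma$ has at least $Jt/600$ bits.*

**Proof.** Draw all the vectors independently and uniformly, and let $\omega$ contain all random bits of the protocol. Fix $j$, put $y=\langle u^j,v\rangle$, and let $f\in\{\pm1\}$ be the answer.

Since $\mathsf Ey^2=t$ and $\mathsf Ey^4\le3t^2$, Hölder's inequality gives $\mathsf E|y|\ge\sqrt{t/3}$. Given the vectors, the mean of $fy$ is at least $|y|/3$ if $|y|\ge\sqrt t/10$, and at least $-|y|$ otherwise. Hence

$$\mathsf E[fy]\ge\frac13\sqrt{\frac t3}-\frac43\cdot\frac{\sqrt t}{10}\ge\frac{\sqrt t}{20}.$$

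Let $\mu=\mathsf E[u^j\mid\sigma,\omega,u^1,\dots,u^{j-1}]$. Then

$$\mathsf E[fy]=\mathsf E[f\langle\mu,v\rangle]\le(\mathsf E\|\mu\|^2)^{1/2},$$

so $\mathsf E\|\mu\|^2\ge t/400$. A sign with mean $\mu_i$ has entropy at most $1-\mu_i^2/(2\ln2)$. By subadditivity,

$$H(u^j\mid\sigma,\omega,u^1,\dots,u^{j-1})\le t-t/600 .$$

Summing over $j$ gives $Jt-|\sigma|\le H(u^1,\dots,u^J\mid\sigma,\omega)\le Jt-Jt/600$. ∎

### 6.1 Two instances

Both instances have integer parameters $J,t\ge1$ and $R\ge2$. In this section $e_i$ is the $i$th standard basis vector. The vectors $u^j$ and $v$ occupy the first $t$ coordinates. The integer *base points* $c_1,\dots,c_J$ vanish on those coordinates and are at pairwise distance at least $\Lambda$.

**Dense instance.** Let $\Lambda=\lceil(R+1)\sqrt t\rceil$. The data points are $c_j+u^j$ for $j\le J$. The query for $(j,v)$ is

$$\{c_{j'}:j'\ne j\}\cup\{c_j-Rv\}.$$

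**Sparse instance.** Let $\Lambda=R+1$. The data points are $c_j+u^j_ie_i$ for $j\le J$ and $i\le t$. The query for $(j,v)$, which has at most $2Jt$ points, is

$$\{c_{j'}\pm e_i:j'\ne j,\ i\le t\}\cup\{c_j-Rv_ie_i:i\le t\}.$$

In both instances, a data point is within $\Lambda$ of a centroid with the same base point. It is at distance at least $\Lambda$ from every centroid with a different base point.

**Lemma 6.2.** *Consider the sparse instance, or the dense instance with $J\le R^p$. There are a constant $c>0$ and a number $V_0>0$, the latter depending only on the parameters, with the following property. If $y=\langle u^j,v\rangle$ satisfies $|y|\ge\sqrt t/10$, then the cost $V$ of the query for $(j,v)$ satisfies*

$$\operatorname{sign}(y)\,(V-V_0)\ge\frac{c\,V_0}{R\sqrt t}.$$

**Proof.** In the dense instance,

$$V=(J-1)t^{p/2}+\big((R^2+1)t\big)^{p/2}(1+\eta)^{p/2},\qquad\eta=\frac{2Ry}{(R^2+1)t}.$$

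Let $V_0$ be the value at $\eta=0$. Since $J\le R^p$, the second summand accounts for at least half of $V_0$. We have $1/(10R\sqrt t)\le|\eta|\le4/5$. On $[-4/5,4/5]$ the derivative of $(1+\eta)^{p/2}$ is bounded below by a positive constant, and the claim follows.

In the sparse instance, only points with base $c_j$ have positive cost. The $i$th of them costs $\nu_0=(R-1)^p$ if $u_i^j=-v_i$. Otherwise it costs $\nu_1$, where $\nu_1=(R^2+1)^{p/2}$ for $t\ge2$ and $\nu_1=(R+1)^p$ for $t=1$. Thus

$$V=V_0+\frac{y(\nu_1-\nu_0)}2,\qquad V_0=\frac{t(\nu_0+\nu_1)}2 .$$

Since $\nu_1\ge R^p$,

$$\frac{\nu_1-\nu_0}{\nu_1+\nu_0}\ge\frac{1-(1-1/R)^p}{2}\ge\frac{\min\{1,p\}}{2R}.\qquad∎$$

Put $t_R=\lfloor c_0/(R\epsilon)^2\rfloor$. We choose the constant $c_0\le1$ so that the relative gap $c/(R\sqrt t)$ is at least $6\epsilon$ whenever $1\le t\le t_R$. We then choose $\epsilon_0<1/6$ so that $t_2\ge1$ for all $\epsilon\le\epsilon_0$.

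For $1\le t\le t_R$, any estimate in $(1\pm3\epsilon)V$ lies on the same side of $V_0$ as $V$. By Lemma 6.1, **an oracle that serves the queries of such an instance has $\Omega(Jt)$ bits.** In this range we also have $t\le\epsilon^{-2}/4$ and $\Lambda\le3/\epsilon$.

### 6.2 Lower bound for the one2all tradeoff

We prove the lower bound of Theorem 3.2. Take $c_j=\Lambda e_{t+j}$. All instances below have at most $k$ data points and fit in $\mathcal M$.

**(a) The bound $\Omega(\epsilon^{-2})$.** Use the dense instance with $J=1$, $R=2$, $t=t_2$ and $M=X$. This settles the case $k=1$, so assume from now on that $k\ge2$.

For integers $J_0,t_0\ge1$, the sparse instance *with limits* $(J_0,t_0)$ has

$$t=\min\{t_0,\lfloor k/2\rfloor\},\qquad J=\min\{J_0,\lfloor k/(2t)\rfloor\}.$$

Its queries have at most $k$ points, and $Jt=\Omega(\min\{k,J_0t_0\})$.

**(b) The bound $\Omega(\min\{k,\kappa\})$.** Use $R=2$, limits $(\kappa,1)$ and $M=X$.

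**(c) The bound $\Omega(\min\{k,\alpha\epsilon^{-2}\})$.** If $\alpha<10^{p/2}$, this follows from (a). Otherwise use $R=2$, limits $(\lfloor\alpha/10^{p/2}\rfloor,t_2)$ and $M=\{0\}$. Then

$$V(M)=10^{p/2}Jt\le\alpha t\le\alpha V(Q).$$

Parts (a)–(c) prove the theorem for $p\le2$. For every $p$, they also give the bound $\Omega(\min\{k,h\})$. Now let $p>2$.

**(d) The bound $\Omega(\min\{k,\alpha^\theta h^{1-\theta}\epsilon^{-2}\})$.** If $\alpha\ge\kappa$, this follows from (c). Otherwise put $R=1+\lceil(\kappa/\alpha)^{1/p}\rceil$, so that

$$\alpha^\theta h^{1-\theta}\epsilon^{-2}=\Theta\big(\kappa/(R\epsilon)^2\big).$$

If $t_R=0$, this quantity is $O(\kappa)$ and (b) applies. If $t_R\ge1$, use limits $(\kappa,t_R)$ and $M=\{c_1,\dots,c_J\}$. Then

$$V(M)=Jt\le\alpha(R-1)^pt\le\alpha V(Q).$$

**(e) The bound $\Omega(\min\{k,h\}^{1-\theta}\epsilon^{-2})$.** For a large constant $C_1$, put

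$$J=\min\big\{k,\max\{\kappa,\lfloor\alpha/C_1\rfloor\}\big\}=\Theta(\min\{k,h\}),\qquad R=1+\lfloor J^{1/p}\rfloor .$$

The desired bound is $\Omega(J/(R\epsilon)^2)$. If $t_R=0$, it follows from the bound $\Omega(\min\{k,h\})$. Otherwise use the dense instance with $t=t_R$.

If $J\le\kappa$, take $M=X$. If $J>\kappa$, then $J\le\alpha/C_1$, and we take $M=\{0\}$. Every data point has norm $O(R\sqrt t)$ and is at distance at least $\sqrt t$ from the query. So $V(M)/V(Q)=O(R^p)=O(J)$, which is at most $\alpha$ when $C_1$ is large.

Parts (b), (d) and (e) together give $\Omega(\Gamma)$. ∎

### 6.3 Lower bound for unrestricted oracles

We prove the lower bound of Theorem 3.1. Take $c_j=j\Lambda e_{t+1}$, which requires only $t+1\le\epsilon^{-2}$ dimensions. Consider the following instances:

- the dense instance with $J=1$, $R=2$ and $t=t_2$;
- for $k\ge2$, the sparse instance with $J=\lfloor k/2\rfloor$, $R=2$ and $t=1$;
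- for $p>2$, the dense instance with $J=k$, $R=1+\lfloor k^{1/p}\rfloor$ and $t=t_R$, provided $t_R\ge1$.

If the last proviso fails, then $k^{1-\theta}\epsilon^{-2}=O(k)$. So one of these instances has $Jt=\Omega(k+k^{1-\theta}\epsilon^{-2})$, and we fix it. Its data points have the form $c_j+u^j$, and each of its queries has cost at least $1$.

We superimpose $K$ copies of this instance at different scales. For a large constant $C_2$, put $B=\lceil(k/\epsilon)^{C_2}\rceil$ and $K=\lfloor\log_B\Delta\rfloor-1$. When $C_0$ is large, $K\ge1$ and $K=\Omega(\lambda^{-1}\log\Delta)$. Encode $JK$ sign vectors $u^{j,\ell}$ by the $J$ points

$$x_j=B^Kc_j+\sum_{\ell=1}^KB^{K-\ell}u^{j,\ell}.$$

Order the vectors first by $\ell$ and then by $j$. A decoder interested in $u^{j,\ell}$ then knows, for every $i\le J$, the point

$$o_i=B^Kc_i+\sum_{\ell'<\ell}B^{K-\ell'}u^{i,\ell'}.$$

It takes the original query for $(j,v)$ and replaces each centroid $c_i+w$, with base point $c_i$, by $o_i+B^{K-\ell}w$. All coordinates of the data and of this query have magnitude at most $B^{K+1}\le\Delta$.

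Divide all distances by $B^{K-\ell}$. Points with different base points are now at distance at least $B\Lambda$. Around each base point we see the original instance for the vectors $(u^{i,\ell})_{i\le J}$, with its data point displaced by at most $\eta=\sqrt t/(B-1)$.

A nonzero distance in the original instance is at least $1$, so its cost changes by a factor between $(1-\eta)^p$ and $(1+\eta)^p$. The zero distances acquire total cost at most $k\eta^p$. When $C_2$ is large, the rescaled cost therefore lies within $1\pm\epsilon$ of the original cost.

The oracle's answer, divided by $B^{(K-\ell)p}$, is thus within $1\pm3\epsilon$ of the original cost with probability at least $2/3$. Comparing it with $V_0$ gives the decoder required by Lemma 6.1. The oracle has at least $JKt/600$ bits, as claimed. ∎

The dense instance also shows that the saving in Theorem 3.1 depends on reporting only the total cost.

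**Corollary 6.3.** *Under the lower-bound hypotheses of Theorem 3.1, a structure that estimates the cost of one specified cluster of $Q$ within $1\pm\epsilon$, with probability $2/3$, has $\Omega(k\epsilon^{-2})$ bits.*

**Proof.** Use the dense instance with $J=k$, $R=2$, $t=t_2$ and $c_j=2j\Lambda e_{t+1}$. The cluster of $c_j-2v$ consists of the single point $c_j+u^j$. Its cost is that of the dense instance with $J=1$, so Lemmas 6.2 and 6.1 apply. ∎

## 7 Conclusion

For high-dimensional $k$-means and $k$-median, the number of centroids and the accuracy contribute additively to the size of a ForEach oracle. They begin to interact when $p$ exceeds $2$. The one2all guarantee, which serves all queries of cost at least $V(M)/\alpha$, can be provided in far less space than a sample occupies. Theorem 3.2 gives the limit of this improvement up to polylogarithmic factors.

Our oracle is less general than a sample. It relies on Euclidean geometry, whereas one2all applies in any relaxed metric space, and it retains no points on which to run a clustering algorithm. Our results also leave open the exact logarithmic factors, and the optimal size in dimension well below $\epsilon^{-2}$.
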